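\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Convergence Proof for Separable Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the global convergence theorem of Gan, Su and Chen for SepSA, an online algorithm that fits the linear parameters of a model by recursive least squares and the others by stochastic gradient descent. The two updates are treated as one perturbed gradient step, so a single descent inequality suffices. That inequality shows that the cube of a normalized gradient norm has summable increments, and convergence follows at once. No auxiliary theorem on sequences and no crossing argument is needed. The proof gives convergence of the gradient in mean square without the original assumption of bounded iterates. It also controls the correlation between the Hessian estimate and the current sample, for which the original proof uses an unproved bound.
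\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} online learning algorithm receives samples $\xi_1,\xi_2,\dots$ one at a time and uses them to decrease a risk
\begin{equation}\label{risk}
f(w)=\E_\xi F(w,\xi).
\end{equation}
In many models $w=(\alpha,\theta)$ and the output is linear in $\alpha$. Golub \& Pereyra \cite{GP} exploited this structure in batch least squares. Gan \textit{et al.} \cite{GSC} proposed an online method, SepSA, which alternates a stochastic Newton step in $\alpha$ with a stochastic gradient descent (SGD) step in $\theta$. Their main theorem \cite[Theorem 1]{GSC} states that the expected norm of $\nabla f(w_k)$ tends to zero.

Proofs of such theorems have two parts. The first shows that the squared gradient norms, weighted by the step sizes, have a finite sum. This gives convergence along a subsequence, and the second part passes to the whole sequence. Following Xu \& Yin \cite{XY}, the proof in \cite{GSC} carries out both parts for each block separately. For the second part it quotes a lemma on real sequences, versions of which appear in \cite{AIS,Mairal}. For SGD, Orabona \cite{Orabona} used a lemma of the same kind to shorten the almost sure analysis of Bertsekas \& Tsitsiklis \cite{BT}. Lei \textit{et al.} \cite{Lei} obtained convergence in expectation by contradiction, examining the intervals on which the expected gradient norm crosses between two levels. Li \& Milzarek \cite{LM} proved a general convergence theorem by such a crossing argument. Bottou \textit{et al.} \cite[Corollary 4.12]{BCN} argue directly, but they also require the squared gradient norm to have a Lipschitz derivative.

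In this paper, we give a direct proof that needs no extra smoothness. Its last step is a discrete form of Tao's alternative to Barb\u{a}lat's lemma \cite{Tao} (see also \cite{FW}): if $u$ is square integrable on $[0,\infty)$ and $u'$ is bounded, then $(u^3)'$ is integrable, so $u$ has a limit. Three other devices are borrowed. We view the algorithm as a gradient method with errors, as in \cite{BT}. We absorb the bias into the descent term, as in \cite{AS}. We compare consecutive preconditioners, as in analyses of adaptive methods such as \cite{CLSH}.

The paper makes the following contributions.
\begin{itemize}
\item We prove the theorem of \cite{GSC} from one descent inequality. Two inequalities then replace the sequence lemma or crossing argument.
\item The proof works under weaker hypotheses. Uniform moment bounds on the iterates are dropped, and smoothness is needed only on a convex region containing the trajectory.
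\item We bound the bias that arises because the Hessian estimate and the gradient share a sample. This fills a gap in \cite{GSC} without adding any assumption on SepSA.
\end{itemize}

Section II recalls the algorithm. Section III contains the proof and compares it with earlier ones. Section IV gives two examples about the hypotheses, which the proof does not use.

\section{Separable Model and Online Learning Algorithm}
Let $\alpha\in\R^p$, $\theta\in\R^q$ and $\xi=(x,y)$. The separable least squares loss with feature map $h$ is
\begin{equation}\label{loss}
F(\alpha,\theta,\xi)=\tfrac12\big(y-\alpha^Th(x;\theta)\big)^2 .
\end{equation}
The risk \eqref{risk} is assumed finite. Taking $\alpha$ to be zero or a coordinate vector shows that $y$ and $h(x;\theta)$ are square integrable. With $A(\theta)=\E_\xi[hh^T]$ and $b(\theta)=\E_\xi[yh]$ we have $f=\frac12\alpha^TA\alpha-b^T\alpha+\frac12\E y^2$, and hence
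\begin{equation}\label{linear}
\nabla_\alpha f(w)=A(\theta)\alpha-b(\theta)=\E_\xi\nabla_\alpha F(w,\xi).
\end{equation}

Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, independent of the initial values. Given deterministic step sizes $\gamma_k,\beta_k>0$, the updates analyzed in \cite{GSC} are
\begin{align}
\alpha_k&=\alpha_{k-1}-\gamma_kH_k^{-1}\nabla_\alpha F(\alpha_{k-1},\theta_{k-1},\xi_k),\label{alpha}\\
\theta_k&=\theta_{k-1}-\beta_k\nabla_\theta F(\alpha_k,\theta_{k-1},\xi_k).\label{theta}
\end{align}
Here $H_k$ is a symmetric positive definite matrix determined by the initial values and $\xi_1,\dots,\xi_k$. In SepSA it is the running estimate \cite[Eq.~(16)]{GSC}
\begin{equation}\label{hess}
H_k=H_{k-1}+\gamma_k(h_kh_k^T-H_{k-1}),\quad h_k=h(x_k;\theta_{k-1}).
\end{equation}

\begin{algorithm}[h]
\caption{SepSA \cite{GSC}}
\begin{algorithmic}
\STATE Choose $\alpha_0$, $\theta_0$ and an initial Hessian estimate.
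\FOR{$k=1,2,\dots$}
\STATE Draw $\xi_k$ and form $H_k$ by \eqref{hess}.
\STATE Compute $\alpha_k$ by \eqref{alpha}, then $\theta_k$ by \eqref{theta}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Remark 1.} For $\gamma_k=1/k$, the matrices $B_k=(kH_k)^{-1}$ obey the recursive least squares formula $B_k^{-1}=B_{k-1}^{-1}+h_kh_k^T$. We use \eqref{hess} only for $k\ge2$, so the usual start $H_1=B_0^{-1}+h_1h_1^T$ is covered too.

\section{Convergence Analysis}
\subsection{Global Convergence Without Convexity}
Write $w_k=(\alpha_k,\theta_k)$. We use $|\cdot|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and
\[
\|X\|=(\E|X|^2)^{1/2}
\]
for the mean square norm of a random vector. The symbol $\E_{k-1}$ denotes expectation given the initial values and $\xi_1,\dots,\xi_{k-1}$. Relations between random quantities hold almost surely. The assumptions are numbered as in \cite{GSC}.

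\smallskip
ASSUMPTION 1. \textit{All points $w_k$ and $(\alpha_k,\theta_{k-1})$ lie in a fixed open convex set $W$ on which $f$ is bounded below and $\nabla f$ is $L$-Lipschitz.}

\smallskip
ASSUMPTION 2. \textit{$\|w_0\|<\infty$.}

\smallskip
ASSUMPTION 3. \textit{There are constants $\lambda_1,\lambda_2>0$ with $\lambda_1I\preceq H_k^{-1}\preceq\lambda_2I$ for all $k\ge1$.}

\smallskip
ASSUMPTION 4. \textit{There are constants $\sigma,\varepsilon$ such that the errors}
\begin{align*}
\delta_{\alpha,k}&=\nabla_\alpha F(w_{k-1},\xi_k)-\nabla_\alpha f(w_{k-1}),\\
\delta_{\theta,k}&=\nabla_\theta F(\alpha_k,\theta_{k-1},\xi_k)-\nabla_\theta f(\alpha_k,\theta_{k-1})
\end{align*}
\textit{satisfy, for all $k\ge1$,}
\[
\|\delta_{\alpha,k}\|\le\sigma,\qquad\|\delta_{\theta,k}\|\le\sigma,\qquad|\E_{k-1}\delta_{\theta,k}|\le\varepsilon\gamma_k .
\]

\textbf{Remark 2.} The hypotheses of \cite[Theorem 1]{GSC} imply these. There both partial gradients are globally Lipschitz, which gives Assumption 1 with $W=\R^{p+q}$ after multiplying the constant by $\sqrt2$. The second assumption there is the stronger condition $\sup_k\|w_k\|<\infty$. Assumptions 3 and 4 are unchanged, with $\sigma=\sup_k\sigma_k$.

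\smallskip
Since $H_k$ depends on $\xi_k$, the vector $H_k^{-1}\delta_{\alpha,k}$ need not be centered. We first show that its bias is small.

\smallskip
\textbf{Lemma 1.} \textit{Let $F$ and $H_k$ be given by \eqref{loss} and \eqref{hess}. Under Assumptions 1, 3 and 4, there is a constant $\kappa$ such that}
\begin{equation}\label{bias}
\big\|\E_{k-1}[H_k^{-1}\delta_{\alpha,k}]\big\|^2\le\kappa\gamma_k\qquad(k\ge2).
\end{equation}

\textit{Proof.} By \eqref{linear} and Assumption 1, $|A(\theta_{k-1})|\le L$. As $\xi_k$ is independent of the past, we obtain
\[
\E_{k-1}|h_k|^2=\operatorname{tr}A(\theta_{k-1})\le pL,
\]
and \eqref{linear} also gives $\E_{k-1}\delta_{\alpha,k}=0$. Put
\[
\Delta_k=H_k^{-1}-H_{k-1}^{-1}=\gamma_kH_k^{-1}(H_{k-1}-h_kh_k^T)H_{k-1}^{-1}.
\]
By Assumption 3, the first expression has norm at most $\lambda_2$, and the second has norm at most $\gamma_k\lambda_2^2(\lambda_1^{-1}+|h_k|^2)$. Multiplying these bounds yields $\E_{k-1}|\Delta_k|^2\le M\gamma_k$, where $M=\lambda_2^3(\lambda_1^{-1}+pL)$. Since $\E_{k-1}[H_{k-1}^{-1}\delta_{\alpha,k}]=0$, the Cauchy--Schwarz inequality gives
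\begin{align*}
\big|\E_{k-1}[H_k^{-1}\delta_{\alpha,k}]\big|^2&=\big|\E_{k-1}[\Delta_k\delta_{\alpha,k}]\big|^2\\
&\le M\gamma_k\,\E_{k-1}|\delta_{\alpha,k}|^2 .
\end{align*}
Taking expectations proves \eqref{bias} with $\kappa=M\sigma^2$. \hfill$\blacksquare$

\smallskip
\textbf{Theorem 1.} \textit{Let $\{w_k\}$ satisfy \eqref{alpha} and \eqref{theta} with $\gamma_k=c_k\eta_k$ and $\beta_k=d_k\eta_k$, where}
\begin{gather*}
0<c\le c_k\le C,\qquad 0<d\le d_k\le D,\\
\sum_k\eta_k=\infty,\qquad\sum_k\eta_k^2<\infty .
\end{gather*}
\textit{Let Assumptions 1 to 4 hold. If $F$ and $H_k$ are given by \eqref{loss} and \eqref{hess}, then}
\[
\E|\nabla f(w_k)|\le\|\nabla f(w_k)\|\longrightarrow0 .
\]
\textit{The same conclusion holds for any other loss and matrices that satisfy \eqref{bias}.}

\smallskip
\textit{Proof.} By Lemma 1, \eqref{bias} holds in both cases. Let $r_k=\|\nabla f(w_k)\|$.

\textit{Step 1: Merging the updates.} Set $e_k=\nabla_\theta f(\alpha_k,\theta_{k-1})-\nabla_\theta f(w_{k-1})$. Then \eqref{alpha} and \eqref{theta} read
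\[
w_k-w_{k-1}=-\eta_k\big(P_k\nabla f(w_{k-1})+z_k\big),
\]
where
\[
P_k=\begin{pmatrix}c_kH_k^{-1}&0\\0&d_kI\end{pmatrix},\qquad
z_k=\begin{pmatrix}c_kH_k^{-1}\delta_{\alpha,k}\\ d_k(\delta_{\theta,k}+e_k)\end{pmatrix}.
\]
On every sample path, $|P_k|\le C\lambda_2+D$ and $P_k\succeq\mu I$ with $\mu=\min\{c\lambda_1,d\}$. The assumptions and \eqref{bias} give
\begin{align*}
\|e_k\|&\le L\|\alpha_k-\alpha_{k-1}\|\le L\lambda_2\gamma_k(r_{k-1}+\sigma),\\
\|z_k\|&\le(C\lambda_2+D)\sigma+D\|e_k\|,\\
\|\E_{k-1}z_k\|&\le C\sqrt{\kappa\gamma_k}+D\varepsilon\gamma_k+D\|e_k\|\qquad(k\ge2).
\end{align*}
As $\{\eta_k\}$ is bounded, there is therefore a constant $K$ with
\begin{align}
\|w_k-w_{k-1}\|&\le K\eta_k(1+r_{k-1})&&(k\ge1),\label{step}\\
\|\E_{k-1}z_k\|&\le K\sqrt{\eta_k}\,(1+r_{k-1})&&(k\ge2).\label{mean}
\end{align}
On $W$ the gradient grows at most linearly and $f$ at most quadratically. Induction from Assumption 2 and \eqref{step} thus shows that every $\|w_k\|$, $r_k$ and $\E f(w_k)$ is finite.

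\textit{Step 2: Descent.} Integrating $\nabla f$ along a segment gives $f(v)-f(w)\le\langle\nabla f(w),v-w\rangle+\frac L2|v-w|^2$ for $v,w\in W$. Apply this to $v=w_k$, $w=w_{k-1}$ and take expectations. In the inner product, $z_k$ may be replaced by $\E_{k-1}z_k$, because $w_{k-1}$ is determined by the past. Hence, for $k\ge2$,
\begin{align*}
&\E f(w_k)-\E f(w_{k-1})\\
&\quad\le-\mu\eta_kr_{k-1}^2+\eta_kr_{k-1}\|\E_{k-1}z_k\|+\tfrac L2\|w_k-w_{k-1}\|^2\\
&\quad\le-\tfrac\mu2\eta_kr_{k-1}^2+K'\eta_k^2(1+r_{k-1}^2),
\end{align*}
where $K'=K^2(L+1/\mu)$. The last line uses $st\le\frac\mu2s^2+\frac1{2\mu}t^2$, then \eqref{step} and \eqref{mean}. For large $k$ we have $K'\eta_k\le\mu/4$, and the right side is at most $-\frac\mu4\eta_kr_{k-1}^2+K'\eta_k^2$. Since $f$ is bounded below on $W$, summation gives
\begin{equation}\label{sum}
\sum_k\eta_kr_{k-1}^2<\infty .
\end{equation}

\textit{Step 3: The cube.} Let $s_k=r_k/(1+r_k)$. By the triangle inequality, $|r_k-r_{k-1}|\le L\|w_k-w_{k-1}\|$. Using \eqref{step} and then $s_{k-1}\le r_{k-1}$, we find
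\begin{align}
|s_k-s_{k-1}|&\le\frac{|r_k-r_{k-1}|}{1+r_{k-1}}\le LK\eta_k,\label{slow}\\
|s_k^3-s_{k-1}^3|&\le3LK\eta_k\,(r_{k-1}+LK\eta_k)^2.\label{cube}
\end{align}
The right side of \eqref{cube} is summable, by \eqref{sum} and $\sum_k\eta_k^3<\infty$. So $s_k^3$ converges, and hence so does $s_k$. The limit is zero, since $\sum_k\eta_ks_{k-1}^2<\infty$ while $\sum_k\eta_k=\infty$. Therefore $r_k=s_k/(1-s_k)\to0$. \hfill$\blacksquare$

\smallskip
\textbf{Remark 3.} By Remark 2, the first assertion contains the theorem of \cite{GSC} for SepSA. The proof there uses, in its Eq.~(42), the bound
\[
\big|\E_{k-1}[H_k^{-1}\delta_{\alpha,k}]\big|\le\varepsilon\lambda_2\gamma_k,
\]
which is neither assumed nor derived. This bound implies \eqref{bias}, so our second assertion covers every loss and every sequence of matrices for which that step is valid. If $H_k$ were allowed to be arbitrary, subject only to Assumption 3, the statement would be false (Section IV-A).

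\subsection{Comparison With Earlier Proofs}
The proof in \cite{GSC} begins with uniform moment bounds for several partial gradients. For each block it then derives a descent inequality, a bound on a cross term and a bound on the increments of the squared gradient norm. It applies the quoted sequence lemma twice, and finally transfers the result from $(\alpha_k,\theta_{k-1})$ to $w_k$. Here the intermediate point appears only in the errors, and there is one sequence $r_k$ to follow. The moment bounds are unnecessary, because the factor $1+r_{k-1}$ is absorbed in Step 2 and cancels in \eqref{slow}.

The shortest alternative known to us is to cite the general theorem of Li \& Milzarek \cite[Theorem 2.1(i)]{LM}. That theorem takes estimates of the form \eqref{step} and \eqref{sum} as hypotheses, so the work of Lemma 1 and Steps 1 and 2 would remain. It would replace only Step 3. Its proof, like that in \cite{Lei}, supposes that convergence fails, constructs two interlaced sequences of crossing times, and estimates the motion between them. Inequalities \eqref{slow} and \eqref{cube} take the place of that whole argument. Unlike the direct proof in \cite{BCN}, they use no second derivative of $f$.

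\section{Examples}
\subsection{Eigenvalue Bounds Alone Do Not Suffice}
Take $p=q=1$ and $h\equiv1$ in \eqref{loss}, and let $y=\pm1$ with equal probability. Then $f=(\alpha^2+1)/2$. In place of \eqref{hess}, set $H_k^{-1}=2+y_k\in\{1,3\}$. With $w_0=(1/2,0)$ and $\gamma_k=\beta_k=1/(k+2)$, we have $\theta_k=0$ and
\[
\alpha_k=\alpha_{k-1}-\gamma_k(2+y_k)(\alpha_{k-1}-y_k).
\]
This is a convex combination of $\alpha_{k-1}$ and $y_k$, so $|\alpha_k|\le1$. Also $\delta_{\alpha,k}=-y_k$ and $\delta_{\theta,k}=0$. All four assumptions of \cite{GSC} therefore hold. However,
\[
\E\alpha_k=\E\alpha_{k-1}-\gamma_k(2\E\alpha_{k-1}-1),
\]
so $\E\alpha_k=1/2$ and $\E|\nabla f(w_k)|\ge1/2$ for every $k$. Any correct proof must thus use how $H_k$ depends on $\xi_k$, as Lemma 1 does.

\subsection{The Role of the Set $W$}
For the loss \eqref{loss}, a globally Lipschitz gradient is very restrictive. It makes $\nabla_\alpha f(\alpha,\theta)-\nabla_\alpha f(\alpha,\tilde\theta)$ bounded in $\alpha$, so $A$ is constant by \eqref{linear}. The same reasoning applied to $\nabla_\theta f=-b'(\theta)^T\alpha$ shows that the Jacobian $b'$ is constant. Then $f(\alpha,\cdot)$ is affine and nonnegative, so $f$ does not depend on $\theta$. Our proof makes no use of this degeneracy, and allowing a smaller $W$ removes it.

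For instance, let $p=q=1$, $h=2+\sin\theta$ and $|y|\le1$. The risk is nonconvex, being periodic and nonconstant in $\theta$ when $\alpha\ne0$. Run SepSA from a fixed $w_0$ with $|\alpha_0|\le1$, using $H_1=h_1^2$ and $\gamma_k=\beta_k=1/k$. Then $1\le H_k\le9$ and
\[
\alpha_k=(1-t_k)\alpha_{k-1}+t_k\frac{y_k}{h_k},\qquad t_k=\frac{\gamma_kh_k^2}{H_k}\in[0,1],
\]
so $|\alpha_k|\le1$. On $W=(-2,2)\times\R$ the first and second derivatives of $F$ are uniformly bounded. In particular, both errors are bounded, and $\delta_{\theta,k}$ differs by $O(|\alpha_k-\alpha_{k-1}|)=O(\gamma_k)$ from the conditionally centered quantity $\nabla_\theta F(w_{k-1},\xi_k)-\nabla_\theta f(w_{k-1})$. Assumptions 1 to 4 hold, and Theorem 1 applies.

\section{Conclusion}
We have proved the global convergence theorem for SepSA from a bias estimate, one descent inequality and the summability of the increments of a cube. The argument gives mean square convergence of the gradient and needs no uniform bound on the iterates. Its last step uses only a Lipschitz gradient, $\sum_k\eta_k=\infty$, $\sum_k\eta_k^3<\infty$ and the estimates \eqref{step} and \eqref{sum}. It can therefore replace the crossing argument for any stochastic method with these properties, including ordinary SGD with bounded variance.

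\begin{thebibliography}{99}
\bibitem{GP} G. H. Golub and V. Pereyra, ``The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate,'' \textit{SIAM J. Numer. Anal.}, vol. 10, pp. 413--432, 1973.
\bibitem{GSC} M. Gan, X.-X. Su, and G.-Y. Chen, ``Online learning under a separable stochastic approximation framework,'' arXiv:2305.07484, 2023.
\bibitem{XY} Y. Xu and W. Yin, ``Block stochastic gradient iteration for convex and nonconvex optimization,'' \textit{SIAM J. Optim.}, vol. 25, pp. 1686--1716, 2015.
\bibitem{AIS} Ya. I. Alber, A. N. Iusem, and M. V. Solodov, ``On the projected subgradient method for nonsmooth convex optimization in a Hilbert space,'' \textit{Math. Program.}, vol. 81, pp. 23--35, 1998.
\bibitem{Mairal} J. Mairal, ``Stochastic majorization-minimization algorithms for large-scale optimization,'' in \textit{Adv. Neural Inf. Process. Syst.}, 2013.
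\bibitem{Orabona} F. Orabona, ``Almost sure convergence of SGD on smooth non-convex functions,'' blog post, parameterfree.com, 2020.
\bibitem{BT} D. P. Bertsekas and J. N. Tsitsiklis, ``Gradient convergence in gradient methods with errors,'' \textit{SIAM J. Optim.}, vol. 10, pp. 627--642, 2000.
\bibitem{Lei} Y. Lei, T. Hu, G. Li, and K. Tang, ``Stochastic gradient descent for nonconvex learning without bounded gradient assumptions,'' \textit{IEEE Trans. Neural Netw. Learn. Syst.}, vol. 31, 2020, arXiv:1902.00908.
\bibitem{LM} X. Li and A. Milzarek, ``A unified convergence theorem for stochastic optimization methods,'' in \textit{Adv. Neural Inf. Process. Syst.}, 2022, arXiv:2206.03907.
\bibitem{BCN} L. Bottou, F. E. Curtis, and J. Nocedal, ``Optimization methods for large-scale machine learning,'' \textit{SIAM Rev.}, vol. 60, pp. 223--311, 2018.
\bibitem{Tao} G. Tao, ``A simple alternative to the Barb\u{a}lat lemma,'' \textit{IEEE Trans. Automat. Control}, vol. 42, no. 5, p. 698, 1997.
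\bibitem{FW} B. Farkas and S.-A. Wegner, ``Variations on Barb\u{a}lat's lemma,'' \textit{Amer. Math. Monthly}, vol. 123, 2016, arXiv:1411.1611.
\bibitem{AS} A. Ajalloeian and S. U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.
\bibitem{CLSH} X. Chen, S. Liu, R. Sun, and M. Hong, ``On the convergence of a class of Adam-type algorithms for non-convex optimization,'' in \textit{Int. Conf. Learn. Represent.}, 2019.
\end{thebibliography}

\end{document}
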